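\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\title{The Douglas-Rachford Method for Long Ellipses:\\ Resonances and Sharp Thresholds for Global Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the Douglas-Rachford method solves the feasibility problem for a line and an ellipse of large aspect ratio $b$. For a line of slope $m$ through the centre there are two asymptotically sharp thresholds. The method converges from every starting point when $m<1/\sqrt2$, has an attractive cycle when $1/\sqrt2<m<\sqrt3\,b$, and converges from almost every starting point when $m>\sqrt3\,b$. For lines off the centre, away from tangency, we obtain an explicit arithmetic criterion which decides almost every limiting configuration. The mechanism is resonance in a slowly varying circle rotation. It produces periodic points of the kind found experimentally by Borwein, Lindstrom, Sims, Schneider and Skerritt: every period occurs, and the number of coexisting attractive cycles can grow at least linearly in $b$. We also disprove their conjecture on $p$-spheres for every $p\ge4$.
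\end{abstract}

\section{Introduction and Preliminaries}

The method of Douglas and Rachford \cite{DR}, devised for heat conduction and recast by Lions and Mercier \cite{LM}, is widely used to search for a \emph{feasible point}, that is, a point common to two closed sets $A$ and $B$. We work in the Euclidean plane. For a closed set $C$, let $P_C(z)$ be the set of points of $C$ nearest to $z$, and let $R_C:=2P_C-I$.

\begin{definition}[Douglas-Rachford Method]
An \emph{orbit} of the method is a sequence $(z_n)_{n\ge0}$ with
\[ z_n\in T_{A,B}(z_{n-1}),\qquad T_{A,B}:=\tfrac12(I+R_BR_A). \]
\end{definition}

\begin{theorem}[Lions and Mercier \cite{LM}; see \cite{BCL}]\label{thm:convex}
If $A$ and $B$ are closed convex sets which meet, every orbit converges to a fixed point $z$ of $T_{A,B}$, and $P_A(z)\in A\cap B$.
\end{theorem}

The method often succeeds without convexity, but global results are scarce; see the survey \cite{LS}. The model problem is a circle and a line crossing it. Borwein and Sims \cite{BS} proved local convergence, Arag\'on Artacho and Borwein \cite{AB} found explicit domains of attraction, and Benoist \cite{Be} used a Lyapunov function to obtain convergence from all points off one line. Dao and Tam \cite{DT} extended his construction to graphs of functions, including half of an ellipse with an axis parallel to the line. Giladi and R\"uffer \cite{GR} gave a sufficient condition for global convergence when the curve is a pair of lines, and found long cycles numerically in other cases.

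Borwein, Lindstrom, Sims, Schneider and Skerritt \cite{BLSSS} discovered that stretching the circle into an ellipse changes the picture. Their experiments show attractive periodic points which multiply as the eccentricity grows, and which appear and disappear as the line turns. They proved local convergence, and suggested that a full analysis might be impossible. We know of no global convergence theorem for a noncircular ellipse and an oblique line, nor of any proof that the periods are unbounded.

\begin{definition}[Cycles and the singular set]
A \emph{cycle} is a periodic orbit of least period $q\ge2$. It is \emph{attractive} (\emph{repelling}) if $T^q$ is smooth near it and the eigenvalues of the derivative there lie strictly inside (outside) the unit circle. The \emph{singular set} is the set of starting points of orbits which do not converge to a feasible point.
\end{definition}

An attractive cycle gives the singular set nonempty interior. We show that, for long ellipses and outside borderline cases, either there is such a cycle or the singular set has measure zero, and we decide which. For the central lines tabulated in \cite{BLSSS} the answer is as follows.

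\begin{theorem}\label{thm:central}
For each $\eta>0$ there is $b_0$ such that the following holds for $b\ge b_0$. Let $E_b:=\{X^2+(Y/b)^2=1\}$, let $L$ be the line of slope $m$ through the origin, and let $T=T_{E_b,L}$.
\begin{enumerate}
\item If $0\le m\le 1/\sqrt2-\eta$, the singular set is empty.
\item If $1/\sqrt2+\eta\le m\le(\sqrt3-\eta)b$, there is an attractive cycle of period $2$ or $3$.
\item If $(\sqrt3+\eta)b\le m\le\infty$, the singular set has measure zero.
\end{enumerate}
\end{theorem}

Our main result, Theorem~\ref{thm:main}, also treats lines off the centre. Section~\ref{sec:ellipse} states it and constructs cycles. Section~\ref{sec:p} concerns $p$-spheres. Sections~\ref{sec:local} and~\ref{sec:global} prove convergence.

\subsection{Notation}

By symmetry the slope $m$ of $L$ may be taken in $[0,\infty]$. Choose Cartesian coordinates $(x,y)$ in which $L$ is the $x$-axis and the centre $o$ of $E=E_b$ lies on the $y$-axis. Rescale so that this axis cuts a chord of length $2$. Then
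\[ E=\big\{(u/\sqrt\eps,\ \beta+ku+c):\ u^2+c^2=1\big\}, \]
where, after reflections making $k,\beta\ge0$,
\begin{equation}\label{eq:par}
k=\frac{(b-b^{-1})m}{1+m^2},\qquad \sqrt\eps=\frac{b(1+m^2)}{1+b^2m^2},\qquad \beta=d_L\sqrt{\frac{m^2+b^{-2}}{1+m^2}}.
\end{equation}
Here $d_L$ is the distance from the centre to $L$ before rescaling. We label points by $(u,y)$, with $u=\sqrt\eps\,x$, but norms always refer to $(x,y)$. For $|u|<1$ and $\sigma=\pm1$ put
\[ w=\sqrt{1-u^2},\qquad s=u/w,\qquad M=\beta+ku,\qquad r=M/w,\qquad h_\sigma=M+\sigma w. \]
The upper and lower arcs of $E$ are the graphs of $h_+$ and $h_-$, and $h_\sigma'=k-\sigma s$, $h_\sigma''=-\sigma/w^3$. The line crosses $E$ when $\beta<\sqrt{1+k^2}$. The feasible points then lie at the roots $u_-<u_+$ of $M^2=1-u^2$, and $|r|<1$ exactly between them.

\subsection{Projections and the form of the iteration}

Write $E=\{P:\av{Q(P-o),P-o}=1\}$ with $Q$ positive definite, and let $\lambda_*:=1/\|Q\|$. We use a standard description of nearest points.

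\begin{lemma}\label{lem:proj}
A point $P\in E$ is nearest to $z$ if and only if $z-P=\lambda Q(P-o)$ with $\lambda\ge-\lambda_*$. For $P$ off the major axis, this inequality says that $z$ is not strictly on the other side of that axis. A point $z$ off the major axis has only one nearest point.
\end{lemma}

\begin{proof}
The vector $z-P$ must be normal to $E$. If it equals $\lambda Q(P-o)$, then for $P'\in E$
\[ \|z-P'\|^2-\|z-P\|^2=\av{(I+\lambda Q)(P'-P),P'-P}. \]
The chords $P'-P$ span every direction but one, so $P$ is nearest exactly when $I+\lambda Q$ is positive semidefinite. It is the only nearest point when $\lambda>-\lambda_*$. Finally, the signed distance of $z$ from the major axis is $1+\lambda/\lambda_*$ times that of $P$.
\end{proof}

If $(P^1,P^2)$ is a nearest point to $(x,y)$, the next iterate is $(P^1,y-P^2)$. Let $P_n$ be the nearest point to $z_{n-1}$ used in step $n$, with parameters $(u_n,c_n)$ and multiplier $\lambda_n$. Since $Q(P-o)=(\sqrt\eps(u-kc),c)$, the iterates $z_n=(u_n,y_n)$ satisfy
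\begin{equation}\label{eq:rec}
u_n-u_{n-1}=\eps\lambda_n(kc_n-u_n),\qquad y_n=\lambda_nc_n,\qquad y_{n-1}-y_n=M(u_n)+c_n .
\end{equation}
For $g\in L$ we have $\av{z_n-g,z_{n-1}-z_n}=\av{P_n-g,z_{n-1}-P_n}$. Hence
\begin{equation}\label{eq:dist}
\|z_n-g\|^2-\|z_{n-1}-g\|^2=-\|z_n-z_{n-1}\|^2-2\lambda_n\av{Q(P_n-o),P_n-g}.
\end{equation}

Call a step \emph{upper} or \emph{lower} according to the sign $\sigma_n$ of $c_n$. When $c_n\ne0$, \eqref{eq:rec} says that $z_{n-1}=T_{\sigma_n}^{-1}z_n$, where
\begin{equation}\label{eq:inv}
T_\sigma^{-1}(u,y):=\big(u-\eps yh_\sigma'(u),\ y+h_\sigma(u)\big),\qquad \det DT_\sigma^{-1}=1+\eps\big(h_\sigma'^2-yh_\sigma''\big).
\end{equation}
This is the usual form of the step for a graph; compare \cite{DT}. When $c_n=0$, the point $z_{n-1}$ lies on one of two normal lines. Since smooth maps preserve null sets, \emph{the starting points of orbits which meet a given null set form a null set}.

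Let $\eps$ be small and $k,\beta$ bounded. We have $1+\eps k^2\le\|Q\|\le1+\eps k^2+\eps$. The major axis contains $o$ and the point $P-\lambda_*Q(P-o)$ with $u(P)=1$, so it is the line
\[ y=\beta+k_*u,\qquad k_*=k/(1-\eps\lambda_*)=k+O(\eps). \]
For bounded $y$, and $u$ in a compact part of $(-1,1)$, the maps \eqref{eq:inv} have smooth inverses $T_\sigma$. By Lemma~\ref{lem:proj}, $T=T_+$ above the major axis and $T=T_-$ below it, and a step changes $u$ by $O(\eps)$. We shall also use the \emph{band}
\[ \mathcal B:=\{(u,y):\ |u|\le1,\ |y|\le\lambda_*w(u)\}. \]

\section{An ellipse and a line: resonances and periodic points}\label{sec:ellipse}

When $\eps=0$ the coordinate $u$ is frozen, and $y$ follows a rotation of the circle $\mathbb R/2w\mathbb Z$ through the fraction $(1+r)/2$ of a turn. This is the motion found by Bauschke, Dao and Lindstrom \cite{BDL} for a hyperplane and two points. For small $\eps$ the coordinate $u$ drifts, and the drift can be halted where the rotation number is rational. The analogous phenomenon in mechanics is capture into resonance \cite{AKN}.

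\begin{definition}[Resonances]
Let $k\ge0$ and $0\le\beta<\sqrt{1+k^2}$. For $v\in(u_-,u_+)$, evaluate $s$ and $r$ at $v$. Let $q=q(v)$ be the reduced denominator of $(1+r)/2$, with $q=\infty$ and $1/q=0$ if $r$ is irrational. We call $v$ a \emph{resonance} if
\begin{equation}\label{eq:res}
|s|(1-r^2)\le 2|k+rs|/q,
\end{equation}
and a \emph{strict resonance} if the inequality is strict. The \emph{exponent} of a resonance is
\[ \Lambda(v):=\frac{k(1-r^2)(1+s^2)}{2(k+rs)}-(k^2+s^2+2krs), \]
where $\Lambda(0)=\frac12(1-\beta^2)-k^2$ also when $k=0$. Define
\begin{align*}
\mathcal C&:=\{(k,\beta):\ \beta\sqrt{1+k^2}<1-k^2\ \text{ and }\ \Lambda>0\text{ at every resonance}\},\\
\mathcal F&:=\{(k,\beta):\ \beta\sqrt{1+k^2}>1-k^2\ \text{ or }\ \Lambda<0\text{ at some strict resonance}\}.
\end{align*}
\end{definition}

\begin{theorem}\label{thm:main}
Fix $0<\rho<1$. Consider a sequence of ellipses $E_b$ and of lines $L$ meeting $\rho E_b$, along which
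\[ b\to\infty,\qquad m\to m_0\in[0,\infty],\qquad b/m\to k_0\in[0,\infty]. \]
If $k_0<\infty$, suppose also that $d_L\to\beta_0$. The following hold for all sufficiently late terms.
\begin{enumerate}
\item[(a)] If $m_0<1/\sqrt2$, the singular set is empty.
\item[(b)] If $m_0>1/\sqrt2$ and $k_0=\infty$, there is an attractive cycle of period $2$.
\item[(c)] If $(k_0,\beta_0)\in\mathcal C$, the singular set has measure zero.
\item[(d)] If $(k_0,\beta_0)\in\mathcal F$, there is an attractive cycle.
\end{enumerate}
\end{theorem}

The limits always exist along a subsequence, and the next result shows that only borderline cases are left out.

\begin{proposition}\label{prop:regions}
Every resonance has $|s|\le k$. The set $\mathcal C$ contains all $(k,\beta)$ with $\beta\sqrt{1+k^2}<1-9k^2$. Almost every $(k,\beta)$ belongs to $\mathcal C\cup\mathcal F$.
\end{proposition}

\begin{proof}
Since $1-|r|\ge2/q$, we have
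\begin{equation}\label{eq:q}
\tfrac12(1-r^2)\ge(1+|r|)/q .
\end{equation}
So \eqref{eq:res} gives $|s|(1+|r|)\le k+|rs|$, that is, $|s|\le k$. If $k=0$, the only resonance is $0$. If $k>0$, each resonance has $0<k+rs\le k(1+|r|)$. In both cases $\Lambda\ge\frac12(1-|r|)-4k^2$. As $r=ks+\beta\sqrt{1+s^2}$, we have $|r|\le k^2+\beta\sqrt{1+k^2}$, and the second claim follows.

For fixed rational $r$ and fixed $s\neq0$, only finitely many $k$ give equality in \eqref{eq:res} or $\Lambda=0$. These pairs $(k,s)$ form a null set, and so do the corresponding pairs $(k,\beta)$, where $\beta=(r-ks)/\sqrt{1+s^2}$. Discard them for every rational $r$, together with the curves $\Lambda(0)=0$ and $\beta\sqrt{1+k^2}=1-k^2$.

A remaining pair outside $\mathcal C\cup\mathcal F$ would have $\beta<1$ and $\Lambda(0)<0$, so $r'(0)=k>0$. If $\beta$ is rational, $0$ is then a strict resonance. Otherwise Dirichlet's approximation theorem gives points $v=O(q(v)^{-2})$ with arbitrarily large finite $q(v)$. For large $q(v)$ these are strict resonances with $\Lambda(v)<0$. Either way the pair is in $\mathcal F$, a contradiction.
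\end{proof}

\noindent\textbf{Convention.} Except in Sections~\ref{sec:p} and~\ref{sec:steep}, we work along a sequence as in Theorem~\ref{thm:main} with $k_0<\infty$. By \eqref{eq:par}, $(k,\beta)\to(k_0,\beta_0)$ and $b\sqrt\eps\to1$; also $\beta_0\le\rho\sqrt{1+k_0^2}$. Assertions are made for all sufficiently late terms. The letters $C,\kappa$ denote positive constants independent of the term. Resonances and exponents refer to $(k_0,\beta_0)$, and $v_\pm:=\lim u_\pm$.

\subsection{Averaging}

Fix $v\in(v_-,v_+)$, and evaluate $w,s,r,q$ at $v$ using $(k_0,\beta_0)$. Define two affine functions:
\begin{align*}
F(\delta)&:=\tfrac12sw(1-r^2)+(k_0+rs)\delta,\\
\Gamma(\delta)&:=\frac{1-r^2}{2w^2}+\frac{r\delta}{w^3}-(k_0^2+s^2+2k_0rs).
\end{align*}
The point $v$ is a resonance exactly when $F$ has a zero $\delta_*$ with $|\delta_*|\le w/q$. If moreover $k_0>0$, then $k_0+rs>0$, and substitution gives $\Gamma(\delta_*)=\Lambda(v)$.

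\begin{lemma}\label{lem:av}
For each $\gamma>0$ there are an integer $N$ and an open interval $I\ni v$ with the following property. Let $z_0,\dots,z_N$ be a piece of orbit in $\mathcal B$ with $u_0\in I$. Let $\av{\cdot}$ denote the mean over $n=1,\dots,N$, and put $\delta=\av y$. Then $|\delta|\le w/q+\gamma$ and, with errors at most $\gamma$,
\begin{gather}
\av\sigma=-r,\qquad \av{\sigma y}=-\tfrac12w(1-r^2)-r\delta,\label{eq:means}\\
\frac{u_N-u_0}{N\eps}=F(\delta),\qquad \frac{\log\det D(T_{\sigma_N}\cdots T_{\sigma_1})(z_0)}{N\eps}=\Gamma(\delta).\label{eq:drift}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{eq:inv}, the left sides of \eqref{eq:drift} are $\av{yh_\sigma'}$ and $\av{yh_\sigma''-h_\sigma'^2}+O(\eps)$. So \eqref{eq:drift} follows from \eqref{eq:means} with a smaller $\gamma$ and a shorter $I$.

For fixed $N$, as $I$ shrinks and $\eps\to0$, the pieces of orbit accumulate only on \emph{frozen} pieces, which satisfy
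\[ |y_n|\le w,\qquad y_{n-1}-y_n=w(r+\sigma_n). \]
It suffices to treat these for large $N$. Averaging the last equation gives $\av\sigma=-r+O(1/N)$. Averaging
\[ y_{n-1}^2-y_n^2=2w(r+\sigma_n)y_n+w^2(r+\sigma_n)^2 \]
then gives the second formula of \eqref{eq:means}, with error $O(1/N)$.

The numbers $(y_n+w)/(2w)\in[0,1]$ decrease by $(1+r)/2$ modulo $1$ at each step. If $q<\infty$, any $q$ consecutive ones represent a coset of $q^{-1}\mathbb Z/\mathbb Z$, so their mean is within $1/(2q)$ of $1/2$. If $q=\infty$, they equidistribute uniformly in the initial point. This gives the bound on $\delta$.
\end{proof}

\subsection{Cycles of fixed period}

\begin{proposition}\label{prop:short}
Let $v$ be a strict resonance. There is a cycle of period $q(v)$ whose $u$-coordinates tend to $v$. It is attractive if $\Lambda(v)<0$ and repelling if $\Lambda(v)>0$.
\end{proposition}

\begin{proof}
Here $q<\infty$, $k_0>0$ and $|\delta_*|<w/q$. The points $\delta_*+w(2i+1-q)/q$, $0\le i<q$, lie in $(-w,w)$ and differ from $wr$. They form a cycle of least period $q$ and mean $\delta_*$ for the frozen map
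\[ y\mapsto y-w\big(r+\operatorname{sign}(y-wr)\big). \]
Let $y_*$ be one of them and $\sigma_1,\dots,\sigma_q$ the successive signs. Put $R=T_{\sigma_q}\cdots T_{\sigma_1}$, so that
\[ R(u,y)=(u+\eps A_1,\ y-A_2),\qquad A_1=\sum_{n=1}^q y_nh'_{\sigma_n}(u_n),\qquad A_2=\sum_{n=1}^q h_{\sigma_n}(u_n). \]
The $A_i$ are smooth in $(u,y,\eps,k,\beta)$ near $(v,y_*,0,k_0,\beta_0)$. Both vanish there, because \eqref{eq:means} is exact on a frozen cycle and $F(\delta_*)=0$. At that point
\[ \partial_yA_1=\partial_uA_2=q(k_0+rs)>0, \]
while $\partial_yA_2=0$ whenever $\eps=0$. The implicit function theorem gives a fixed point of $R$ tending to $(v,y_*)$. Its iterates lie strictly on the prescribed sides of the major axis, so they form a cycle of $T$.

The characteristic polynomial of $DR$ there has discriminant $-(4+o(1))\eps q^2(k_0+rs)^2<0$. The eigenvalues are therefore complex conjugates, with squared modulus $\det DR=1+\eps q(\Lambda(v)+o(1))$.
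\end{proof}

\subsection{Cycles of long period}\label{sec:long}

Suppose that the feasible point $f=(u_+,0)$ is on the lower arc and that $|v_+|<1$. Let $w,a,a'$ be the limits of $w(u_+),h_-'(u_+),h_+'(u_+)$; then $w,a>0$. Put $\xi=u-u_+$ and, for small $|\xi|$,
\[ G(u)=\int_{u_+}^u\frac{h_-}{h_-'},\qquad V=\frac{2G(u)}{\eps}+y^2 . \]
This is the Lyapunov function of Benoist \cite{Be} and Dao and Tam \cite{DT} for the lower arc. We need its change on both arcs.

Suppose $|\xi_{n-1}|,|\xi_n|\le2\nu$. Let $o(1)$ denote quantities which are arbitrarily small for small $\nu$ and late terms, and let $\Delta$ denote the increment from $z_{n-1}$ to $z_n$. We have $G''=1+o(1)$, so $V=(1+o(1))\|z-f\|^2$. If $z_{n-1}=T_\sigma^{-1}z_n$, Taylor's formula at $u_n$ gives
\[ \Delta V=2y_nG'h_\sigma'-h_\sigma(2y_n+h_\sigma)-(1+o(1))\eps y_n^2h_\sigma'^2 . \]
Put $t=y_n+w(u_n)$, so that $2y_n+h_+=2t+h_-$. We obtain
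\begin{align}
\Delta V&=-(a^2+o(1))\,\eps\|z_n-f\|^2 &&(\sigma=-1),\label{eq:Vlow}\\
\Delta V&=-(4w+o(1))\,t-\big(2w(a+a')+o(1)\big)\xi_n+O(\eps)&&(\sigma=+1,\ y_n\text{ bounded}).\label{eq:Vup}
\end{align}

\begin{proposition}\label{prop:long}
If $\beta_0\sqrt{1+k_0^2}>1-k_0^2$, there are constants $0<C_1<C_2$ such that $T$ has attractive cycles of every period in $[C_1b,C_2b]$. They lie within a bounded distance of a feasible point.
\end{proposition}

\begin{proof}
Let $u_*=k/\sqrt{1+k^2}$. In the limit $h_-(-u_*)<0<h_-(u_*)$. Thus $f$ is on the lower arc and $|s(v_+)|<k_0$, which gives $a'>0$. So there is a compact interval in $(0,\pi)$, of positive length, on which
\[ \tau(\psi):=\frac12\Big(1+\frac{a'}a-\frac\psi{\sin\psi}\Big)\in(0,1). \]
By compactness it suffices to find an attractive cycle of period $N+1$ whenever $Na\sqrt\eps$ tends to a point $\psi$ of this interval.

Use Euclidean coordinates centred at $f$. On bounded sets, in the $C^1$ norm,
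\[ T_-(x,y)=(x,y)+h_-'(u_+)\sqrt\eps\,(y,-x)+O(\eps),\qquad T_+(x,y)=(x,y-2w)+o(1). \]
Hence $R=T_+T_-^N$ tends in $C^1$ to clockwise rotation through $\psi$ followed by translation by $(0,-2w)$. The limit map has the nondegenerate fixed point $(-w\cot(\psi/2),-w)$, so $R$ has a fixed point $z_0$ tending to it. The points $z_n=T_-^nz_0$, $0\le n\le N$, become evenly spaced on a circular arc of radius $w/\sin(\psi/2)$. This arc lies in $\{x<0\}$ and is symmetric about $L$.

The mean of $y_n$ therefore tends to $0$, and \eqref{eq:inv} gives $\log\det DR(z_0)=-N\eps(a^2+o(1))<0$. The eigenvalues tend to $e^{\pm i\psi}$, so they are complex conjugates of modulus less than $1$.

It remains to check that the correct arcs have been used. Let $H=a\sqrt\eps\,w\cot(\psi/2)$, so that $a\xi_0\sim h_-(u_N)\sim-H$, and let $t=y_0+w(u_0)$. The increments of $V$ around the cycle sum to zero. By \eqref{eq:Vlow} and \eqref{eq:Vup},
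\[ 0=-2wH\frac\psi{\sin\psi}-(4w+o(1))t+2wH\Big(1+\frac{a'}a\Big)+o(H). \]
Thus $t/H\to\tau(\psi)$. The height of $z_N$ above the major axis is $t+O(\eps)>0$, and that of $z_{N-1}$ is $t-H+o(H)<0$. This height increases along $z_0,\dots,z_N$, since each step adds $-h_-(u_n)+O(\eps)\ge\kappa\sqrt\eps$. So these points form a cycle of $T$. Exactly one of them is above the axis, so the least period is $N+1$.
\end{proof}

Propositions~\ref{prop:short} and~\ref{prop:long} prove Theorem~\ref{thm:main}(d).

\subsection{Lines through the centre}

Let $\beta=0$ and $k>0$, so that $r=ks$. The point $0$ is a strict resonance with $q=2$ and $\Lambda=\frac12-k^2$. Any other resonance has $|r|=1-2\ell/q$, with $\ell,q$ coprime and $1\le\ell<q/2$. Condition \eqref{eq:res} becomes
\[ k^2\ge K(\ell/q):=\tfrac12q|r|(1-r^2)-r^2=\ell|r|+(\ell-1)r^2 . \]
Writing $j=q|r|=q-2\ell\ge1$, we find
\[ K(\ell/q)\ge\frac{\ell j}{2\ell+j}\ge\frac13=K(1/3). \]
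Also $K(\ell/q)\ge\frac12(1-r^2)-r^2$. At every such resonance, therefore,
\[ \Lambda=\tfrac12(1-r^2)-k^2-s^2-2r^2\le-s^2-r^2<0 . \]
It follows that $(k,0)\in\mathcal C$ for $0\le k<1/\sqrt3$. Propositions~\ref{prop:short} and~\ref{prop:long} give the following.

\begin{corollary}\label{cor:periods}
Let the lines pass through the centre, with $b\to\infty$ and $b/m\to k_0\in(0,\infty)$. Each of the following holds for large $b$.
\begin{enumerate}
\item There is a $2$-cycle, which is attractive if $k_0^2>\frac12$ and repelling if $k_0^2<\frac12$.
\item If $k_0^2>K(\ell/q)$, there is an attractive cycle of period $q$. In particular, period $q\ge3$ occurs if $k_0^2>1-2/q$, and also if $q$ is odd and $k_0^2>\frac12-\frac3{2q^2}$.
\item If $k_0>1$, at least $\kappa b$ attractive cycles coexist.
\end{enumerate}
\end{corollary}

The period $3$ cycle thus remains attractive at slopes where the period $2$ cycle repels, and the thresholds for odd periods precede all those for even periods. This agrees qualitatively with Table~1 of \cite{BLSSS}, where odd periods predominate and only period $3$ was seen for $b=5$, $m=7$.

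\begin{proof}[Proof of Theorem~\ref{thm:central} from Theorem~\ref{thm:main}]
Suppose that one assertion fails along a sequence with $b\to\infty$. Pass to a subsequence on which $m$ and $b/m$ converge. For the first assertion this contradicts (a). For the second it contradicts (b) if $k_0=\infty$, and Corollary~\ref{cor:periods} with $q=3$ otherwise. For the third it contradicts (c).
\end{proof}

\section{A line and a $p$-sphere}\label{sec:p}

Let $S_p=\{|X|^p+|Y|^p=1\}$. It was conjectured in \cite[Section~3]{BLSSS} that for $p>2$ a line parallel to neither axis gives at most one pair of periodic points, and that these repel. The determinant in \eqref{eq:inv} yields a counterexample.

\begin{proposition}
Let $p\ge4$, and let $L$ be the line through the origin at angle $\alpha$ to the $X$-axis. For all sufficiently small $\alpha>0$, the operator $T_{S_p,L}$ has an attractive $2$-cycle.
\end{proposition}

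\begin{proof}
In coordinates with $L$ as $x$-axis, the top of $S_p$ is a graph $y=h(x)$, and \eqref{eq:inv} applies with $\eps=1$. It sends $(x,-h/2)$ to its negative exactly when $4x+hh'=0$. Parametrize the arc by $X$. To first order at $(X,\alpha)=(0,0)$ we have $x=X+\alpha$, $h=1$ and $h'=-\alpha$. The implicit function theorem gives a solution with $X\sim-3\alpha/4$.

The point $z=(-x,h/2)$ tends to $(0,\frac12)$. The only point of $S_p$ nearest to $(0,\frac12)$ is $(0,1)$, because $S_p$ misses the open unit disc. The curvature vanishes there, so the squared distance from $z$ is strictly convex along the nearby arc. Hence $(x,h)$ is the unique projection of $z$, and $Tz=-z$. By symmetry $T(-z)=z$, and $DT$ is the same at both points.

Now $h'\sim-\alpha$ and $h''\sim-(p-1)(3\alpha/4)^{p-2}$. The inverse of $DT$ has discriminant $(hh''/2)^2-4h'^2<0$ and determinant
\[ 1+(1+o(1))\alpha^2-(1+o(1))\frac{p-1}2\Big(\frac{3\alpha}4\Big)^{p-2}. \]
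The last term is $o(\alpha^2)$ if $p>4$, and is $(\frac{27}{32}+o(1))\alpha^2$ if $p=4$. So the determinant exceeds $1$ and the cycle is attractive.
\end{proof}

\section{Convergence Near a Feasible Point}\label{sec:local}

We return to the ellipse. Here and in Sections~\ref{sec:flat} and~\ref{sec:size} we assume
\begin{equation}\label{eq:ends}
\beta_0\sqrt{1+k_0^2}<1-k_0^2 .
\end{equation}
With $u_*=|k|/\sqrt{1+k^2}$, this says that $v_-<-\lim u_*$ and $\lim u_*<v_+$. Geometrically, the highest and lowest points of $E$ lie over the interior of the chord cut from $L$. In contrast to Proposition~\ref{prop:long}, each feasible point now attracts a disc of radius comparable to $b$.

\begin{proposition}\label{prop:local}
There is $\nu>0$ such that every orbit starting within distance $\nu/(2\sqrt\eps)$ of a feasible point $f$ converges to $f$.
\end{proposition}

\begin{proof}
After reflections, which may change the signs of $k$ and $\beta$, and passage to a subsequence, we may assume that $f$ has parameters $(u_+,c_+)$ with $c_+\le0$. Let $\Omega$ be the disc of radius $\nu/\sqrt\eps$ about $f$. If $z_{n-1}\in\Omega$, then $\|P_n-f\|\le2\|z_{n-1}-f\|$, so $|\xi_n|\le2\nu$. All estimates below concern such steps, and $o(1)$ is as in Section~\ref{sec:long}. Write $d=u_n-u_{n-1}$ and $h=y_{n-1}-y_n$. Then
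\begin{equation}\label{eq:cross}
\Delta(\xi y)=-\xi_nh+d\,y_{n-1}.
\end{equation}

\emph{Case 1: $v_+<1$.} By \eqref{eq:ends}, $a'<0<a$. Choose $\theta$ with $\max(0,a+a')<\theta<a$, and put
\[ \Phi=V-\theta\xi y=(1+o(1))\|z-f\|^2 . \]
On a lower step, $d\,y_{n-1}=d\,y_n+dh$, where $d\,y_n\ge0$ and $|dh|\le C\eps^{3/2}\|z_n-f\|^2$. Also $\xi_nh\le(a+o(1))\eps\|z_n-f\|^2$. Since $\theta<a$, \eqref{eq:Vlow} and \eqref{eq:cross} give
\begin{equation}\label{eq:decr}
\Delta\Phi\le-\kappa\eps\|z_n-f\|^2 .
\end{equation}

Next consider upper steps. Such a step starts on or above the major axis, so $y_{n-1}\ge w+o(1)$, and it lowers $y$ by $2w+o(1)$. An initial run of upper steps with $\lambda_n\ge0$ is therefore finite, and by \eqref{eq:dist} it does not increase the distance to $f$. After one further step $y\le w+o(1)$, and by \eqref{eq:dist} the squared distance to $f$ has grown by at most $4$. Restart the orbit there.

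A lower step ends with $y_n\le\lambda_*w(u_n)$. So from now on $y\le w+o(1)$, and each upper step takes $y$ from $w+o(1)$ to $-w+o(1)$. It has $t\ge0$ by Lemma~\ref{lem:proj}. Thus \eqref{eq:Vup} and \eqref{eq:cross} give
\[ \Delta\Phi\le\big(2w(\theta-a-a')+o(1)\big)\xi_n+C\eps . \]
If step $n\ge2$ is upper, step $n-1$ is lower and reaches or crosses the major axis. Hence
\[ -h_-(u_{n-1})\ge k_*(u_{n-1}-u_{n-2})=O(\eps). \]
It follows that $\xi_n\le C\eps$, and so $\Delta\Phi\le C\eps$, with $C$ independent of $\nu$.

As $|h_-|\le C\nu$, an upper step is followed by at least $\kappa/\nu$ lower steps with $y\le-w/2$. Each reduces $\Phi$ by at least $\kappa\eps$. For small $\nu$, an upper step $n\ge2$ and these lower steps together reduce $\Phi$ by at least $\eps$. Thus $\Phi$ never exceeds its initial value by more than a constant, and by induction the orbit stays in $\Omega$. Since $\Phi\ge0$, there are finitely many upper steps. Now \eqref{eq:decr} gives $z_n\to f$.

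\emph{Case 2: $v_+=1$.} Here $f$ approaches a tip of the ellipse, and we use the polynomial
\[ \Phi=\|z-f\|^2-2k\xi y+\xi y^2=(1+o(1))\|z-f\|^2 . \]
Drop the index $n$ from $u,\xi,c,\lambda$, and put $D=\xi^2+(c-c_+)^2$. We have $h=k\xi+c-c_+$, and so $D-h^2+2k\xi h=(1+k^2)\xi^2$. By \eqref{eq:dist} and \eqref{eq:rec},
\begin{align*}
\Delta\|z-f\|^2&=-d^2/\eps-h^2-\lambda D,\\
\Delta(y^2)&=c^2-M(u)^2-2(1+\lambda)hc=-(1+k^2)(u-u_-)\xi-2(1+\lambda)hc .
\end{align*}
With \eqref{eq:cross} these yield the exact identity
\[ \Delta\Phi=-\frac{d^2}\eps-(1+\lambda)(D+2\xi hc)-(1+k^2)(u-u_--1)\xi^2+d\,(y_{n-1}^2-2ky_{n-1}). \]
Here $c$ and $h$ are $o(1)$, $h^2\le CD$, $1+\lambda\ge0$, and $d=-(1+o(1))\eps\lambda$. Also $D+2\xi hc\ge D/2$, and $u-u_--1\ge\kappa$ because $v_-<0$.

To bound the last term, note that $y_{n-1}=\lambda c+h$. If $\lambda>0$ then $d<0$, and if $\lambda\le0$ then $|y_{n-1}|\le1$. So that term is at most $C|d|(|\lambda c|+|h|)$. We have $|d\lambda c|=o(1)d^2/\eps$. If $\lambda<-\frac12$, then $|dh|=o(1)d^2/\eps$ too. Otherwise
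\[ |dh|\le\sqrt\eps\,(d^2/\eps+h^2)=o(1)\big(d^2/\eps+(1+\lambda)D\big). \]
Hence $\Delta\Phi\le-\kappa(\eps\lambda^2+\xi^2)$. Since $|y_n|\le|\lambda|$, \eqref{eq:decr} holds at every step. The orbit stays in $\Omega$ and converges to $f$.
\end{proof}

\section{Global Behavior}\label{sec:global}

\subsection{Lines close to the major axis}\label{sec:flat}

Fix a small $\eta\in(0,\nu/4)$, so that $J=[v_-+\eta,v_+-\eta]$ has $0$ in its interior. By Proposition~\ref{prop:local}, an orbit which meets $\mathcal B\cap\{|u-v_\pm|\le\eta\}$ converges to a feasible point. For an interval $I$, write $\mathcal B_I=\mathcal B\cap\{u\in I\}$.

\begin{lemma}\label{lem:absorb}
An orbit which does not converge to a feasible point enters $\mathcal B_J$, and once there never leaves.
\end{lemma}

\begin{proof}
Call step $n$ \emph{inner} if $\lambda_n<0$, that is, if $z_{n-1}$ is strictly inside $E$. Call it \emph{outer} otherwise. Outer steps are Douglas-Rachford steps for the convex hull of $E$. If all late steps were outer, Theorem~\ref{thm:convex} would give a limit $z$ whose projection $f$ is feasible, with $z-f$ normal to both $E$ and $L$. By transversality $z=f$. So there are infinitely many inner steps. By \eqref{eq:rec}, each ends in $\mathcal B$ and changes $u$ by $O(\eps)$.

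Suppose that none ends in $\mathcal B_J$. Then each ends with $u>v_++\eta$ or $u<v_--\eta$. After reflections, assume that one ends with $u>v_++\eta$ and that $h_-(u_+)=0$. Then $h_-\ge\kappa$ on $[v_++\eta/2,1]$, and $h_+>0$ on $[-u_*,1]$.

If $u_n<-u_*$ then $kc_n-u_n>0$. So by \eqref{eq:rec} outer steps preserve the inequality $u\ge-u_*$. It follows that all later inner steps end with $u>v_++\eta$, and that $u\ge-u_*$ from then on. At each such inner step, $y_{n-1}>h_-(u_{n-1})\ge\kappa$ and $y_n\le y_{n-1}-\kappa$. At an outer step with $y_n>0$ we have $c_n>0$, so $y_n<y_{n-1}$. Thus $\max(y_n,0)$ never increases, yet falls by $\kappa$ infinitely often. This is impossible.

Finally, let $z_{n-1}\in\mathcal B_J$. Since $|M|\le w-\kappa$ near $J$, \eqref{eq:rec} gives
\[ -\lambda_*w(u_n)\le\sigma_ny_n=\sigma_ny_{n-1}-\sigma_nM(u_n)-w(u_n)\le|M(u_n)|+O(\eps)<\lambda_*w(u_n). \]
So $z_n\in\mathcal B$. Its coordinate $u_n$ is within $O(\eps)$ of $J$ and is not within $\eta$ of $v_\pm$. Hence $u_n\in J$.
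\end{proof}

The operator $T$ is not injective on the plane. On the band, however, the images of its two branches can overlap only in restricted circumstances.

\begin{lemma}\label{lem:inj}
Suppose that two distinct points of $\mathcal B_J$ have a common image $(u,y)$. Then either $k=0$ and $uy=0$, or $k>0$ and
\begin{equation}\label{eq:overlap}
k+\beta u\le C\eps(k+\beta|u|).
\end{equation}
\end{lemma}

\begin{proof}
Evaluate $w,s,M$ at $u$. The two points are $T_\pm^{-1}(u,y)$, with first coordinates $u^\pm=u-\eps y(k\mp s)$. As they lie in $\mathcal B$,
\[ w\pm(y+M)\le\lambda_*w(u^\pm). \]
These inequalities give $|y+M|\le C\eps|y|$, and hence $|y+M|\le C\eps|M|$. Adding them, and using $\lambda_*^{-1}\ge1+\eps k^2$ and the concavity of $w$, we get
\[ 2w(1+\eps k^2)\le w(u^+)+w(u^-)\le2w+2\eps kys . \]
If $k=0$, strict concavity forces $u^\pm=u$, so $uy=0$. If $k>0$, then $kw^2\le yu\le-Mu+C\eps|Mu|$. Since $kw^2+Mu=k+\beta u$, this gives \eqref{eq:overlap}.
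\end{proof}

The next lemma obtains an almost-everywhere conclusion from expansion of area, in the spirit of Rantzer \cite{Ra}.

\begin{lemma}\label{lem:null}
Let $v\in J$ be a resonance with $\Lambda(v)>0$. There is an open interval $I\ni v$ such that the starting points of orbits contained in $\mathcal B_{I\cap J}$ form a null set.
\end{lemma}

\begin{proof}
Take $N$ and $I$ from Lemma~\ref{lem:av}, with $\gamma$ small and $I$ short. We may ignore orbits which meet the major axis or $\{uy=0\}$. Let $W$ be the Borel set of remaining starting points. Then $T$ is a local diffeomorphism at each point of $W$, and $T(W)\subseteq W$. We claim that $T$ is injective on $W$ and that $\det DT^{nN}\to\infty$ pointwise on $W$. Given this,
\[ \int_W\det DT^{nN}=\operatorname{area}(T^{nN}W)\le\operatorname{area}(\mathcal B), \]
and Fatou's lemma shows that $W$ is null.

Suppose first that $k_0>0$. Then $k_0+\beta_0v=w^2(k_0+rs)>0$. So \eqref{eq:overlap} fails on $I$, and $T$ is injective on $W$. Average \eqref{eq:drift} over $n$ consecutive blocks of length $N$, and let $\bar\delta$ be the mean of $y$ over them. Since $u$ is bounded, $F(\bar\delta)=O(\gamma)$ for large $n$. Hence $\bar\delta=\delta_*+O(\gamma)$, and
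\[ \log\det DT^{nN}\ge nN\eps\big(\Lambda(v)-O(\gamma)\big)\to\infty . \]

Now suppose that $k_0=0$. Then $v=0$ and $r=\beta_0$, and $\mu:=\frac12(1-\beta_0^2)-\beta_0/q$ is positive by \eqref{eq:q}. On every block $\Gamma(\delta)\ge\mu-O(\gamma)>0$, so the determinants again tend to infinity. For terms of the sequence with $k=0$, Lemma~\ref{lem:inj} gives injectivity.

For terms with $k>0$, we show that $\beta u>-k/2$ on $W$. Otherwise some $z_0\in W$ has $u_0<0$ and $-2\beta\le k/u_0<0$. By \eqref{eq:inv}, $u_i/u_0=1+O(\eps)$ for $i\le N$. Then \eqref{eq:means} gives
\[ \frac{u_N-u_0}{N\eps u_0}=\frac{k}{u_0}\,\delta-\av{\sigma y}+O(\gamma)=\frac{1-\beta_0^2}2+\Big(\beta_0+\frac k{u_0}\Big)\delta+O(\gamma)\ge\frac\mu2 . \]
The same argument applies at $z_N,z_{2N},\dots$, so $|u_{nN}|$ grows geometrically, which is impossible. Thus $k+\beta u\ge\frac13(k+\beta|u|)$ on $W$, and \eqref{eq:overlap} fails there as required.
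\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Outside any neighborhood of $0$, condition \eqref{eq:res} bounds $q$ on $J$. Each value of $r$ is taken at most twice, unless $k_0=\beta_0=0$, when $0$ is the only resonance. So the resonances in $J$ can accumulate only at the resonance $0$. Cover them by finitely many open intervals $U_i$ with disjoint closures, each closure lying in an interval $I_i$ from Lemma~\ref{lem:null}.

Let $J'=J\setminus\bigcup U_i$. At $v\in J'$, the function $F$ has the strict sign of $v$ throughout $|\delta|\le w/q$. Apply Lemma~\ref{lem:av} and take a finite subcover of $J'$. We obtain $N_0$ such that any orbit in $\mathcal B_J$ with $u_n\in J'$ has moved away from $u=0$ by at least $\kappa N\eps$ after some number $N$ of further steps, $1\le N\le N_0$.

Consider an orbit which does not converge to a feasible point. By Lemma~\ref{lem:absorb} it eventually stays in $\mathcal B_J$. Sample it by advancing these $N$ steps when $u\in J'$, and one step otherwise. Consecutive samples of $u$ differ by $O(\eps)$, and on $J'$ they move strictly away from $0$. Thus no gap between the $U_i$ is crossed towards $0$, and no component of $J'$ holds the samples forever. Hence exactly one $U_i$ is visited infinitely often.

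Late samples cannot leave this $U_i$ in a direction away from $0$, since they could not return. Towards $0$ they can leave it only by $O(\eps)$. So the orbit eventually stays in $\mathcal B_{I_i\cap J}$, and therefore meets one of the finitely many null sets of Lemma~\ref{lem:null}. The starting points of such orbits form a null set.
\end{proof}

\subsection{The size of the singular set}\label{sec:size}

For central lines with $1/\sqrt3<k_0<1$ there are attractive cycles, but they capture little of the band. The proof adapts a classical measure argument from averaging theory; see \cite{AKN}.

\begin{proposition}
If the lines pass through the centre and $0<k_0<1$, the proportion of $\mathcal B_{(u_-,u_+)}$ occupied by the singular set tends to zero.
\end{proposition}

\begin{proof}
Measure area in $(u,y)$. By Lemma~\ref{lem:absorb} it suffices to treat the set $W$ of points whose orbits stay in $\mathcal B_J$ and miss the major axis. By Lemma~\ref{lem:inj}, $T$ is injective on $W$. Fix a small $\zeta>0$, and put $W'=W\cap\{|u|\ge\zeta\}$. Intervals free of resonances cannot be crossed towards $0$, so orbits from $W'$ stay over $J''=J\cap\{|u|\ge\zeta/2\}$.

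Choose $q_0$ and $\kappa$ so that $\operatorname{sign}(v)F(\delta)\ge2\kappa$ whenever $v\in J''$, $q(v)>q_0$ and $|\delta|\le w/q$. Let $U$ be any open neighborhood of the finite set $\{v\in J'':q(v)\le q_0\}$. Sample as before. Outside $U$, the value $|u|$ gains on average at least $\kappa\eps$ per step, and inside $U$ it loses at most $C\eps$ per step. As $|u|\le1$, an orbit from $W'$ must spend at least $\kappa'/\eps$ of its first $n_1=\lceil3/(\kappa\eps)\rceil$ steps over $U$.

For $n\le n_1$, \eqref{eq:inv} bounds $\det DT^n$ below by a positive constant. By injectivity, the points of $W$ with $u_n\in U$ have area at most $C|U|$. Summing over $n$ gives $\operatorname{area}(W')\le C'|U|$, with $C'$ independent of $U$. Both $|U|$ and $\zeta$ may be taken arbitrarily small.
\end{proof}

\subsection{Lines crossing the major axis more steeply}\label{sec:steep}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
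In both cases $b/m\to\infty$. Keep the original scale, in which $\lambda_*=1$. Let $g$ be the point where $L$ meets the major axis, and let $\alpha\in(0,\pi/2]$ be the angle between them. Then $\cot\alpha=m$ and $\alpha b\to\infty$. Since $L$ meets $\rho E_b$, we have $\|g-o\|\le\rho(b+m)$. So the half-width $\omega$ of $E$ at $g$ is bounded away from $0$.

Take $g$ as origin, $L$ as $x$-axis, and $e=(-\sin\alpha,\cos\alpha)$ as unit normal to the major axis. On bounded sets, $E$ consists of two arcs of curvature $O(b^{-2})$, which are $O(1/b)$-close in $C^1$ to the lines $\av{z,e}=\pm\omega$. Let $T_\pm$ and $S_\pm$ be the Douglas-Rachford maps for these arcs and these lines. Then $T_\pm=S_\pm+O(1/b)$ on bounded sets. The common linear part $A$ of $S_\pm$ is $\cos\alpha$ times a rotation through $\alpha$.

The derivative of projection onto an arc is $1+O(b^{-2})$ times projection onto its tangent. On any fixed disc, therefore,
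\begin{equation}\label{eq:contr}
\sup\|DT_\pm\|\le|\cos(\alpha+O(1/b))|+O(b^{-2})<1 .
\end{equation}
Note also that $m>1/\sqrt2$ exactly when $3\cos^2\alpha>1$.

(b) The point $z_*=\omega(\sin\alpha,2\cos\alpha)/(1+3\cos^2\alpha)$ satisfies $S_+z_*=-z_*$ and $S_-(-z_*)=z_*$. Moreover
\[ \av{z_*,e}=\omega\,\frac{3\cos^2\alpha-1}{3\cos^2\alpha+1}\ge\kappa . \]
On the unit disc, write $T_-T_+(z_*+z)=z_*+A^2z+\phi(z)$, where $\phi=O(1/b)$. We have $\|(I-A^2)^{-1}\|\le1/\sin\alpha$. Brouwer's theorem, applied to $(I-A^2)^{-1}\phi$, gives a fixed point of $T_-T_+$ within $O(1/(\alpha b))$ of $z_*$. It and its image lie strictly on the correct sides of the major axis. They form a $2$-cycle, which is attractive by \eqref{eq:contr}.

(a) In \eqref{eq:dist} the inner product lies in $[\kappa,2]$, so $\|z_n\|^2$ increases by at most $4$ in a step. If it fails to decrease by $1$, then $\lambda_n\le C$ and $\|z_n-z_{n-1}\|^2\le5$. In that event $P_n$ is within $\sqrt5$ of $L$ and within $1$ of the major axis, so it is bounded. So is $z_{n-1}$, because $\|z_{n-1}-P_n\|\le|\lambda_n|$. Hence every orbit eventually remains in a disc of radius independent of $b$. Enlarge this disc to contain both feasible points.

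There let $\chi_n=\pm1$ be the side onto which $z_n$ is projected, and put $t_n=\av{z_n,e}-\chi_n\omega$. Then $z_n-P_{n+1}=t_ne+O(1/b)$, so $y_{n+1}=t_n\cos\alpha+O(1/b)$. Since $z_{n+1}-P_{n+1}=(0,2y_{n+1}-y_n)$, we obtain
\begin{equation}\label{eq:slab}
\av{z_{n+1},e}=\chi_n\omega+(2t_n-t_{n-1})\cos^2\alpha+O(1/b).
\end{equation}
By Lemma~\ref{lem:proj}, $|t_{n+1}|$ is the distance from $\av{z_{n+1},e}$ to $\{\pm\omega\}$. Thus
\[ |t_{n+1}|\le(2|t_n|+|t_{n-1}|)\cos^2\alpha+O(1/b). \]
As $3\cos^2\alpha\le1-\kappa$, this gives $\limsup_n|t_n|=O(1/b)$. By \eqref{eq:slab}, $\chi_n$ is eventually constant. The orbit then follows a single map $T_\pm$. That map fixes a feasible point and is a contraction on the disc by \eqref{eq:contr}, so the orbit converges to that point.
\end{proof}

\subsection{Closing Remarks}

For a long ellipse and a line close to its major axis, the proofs account for both success and failure. The iterates alternate between the two arcs, and on average this carries them towards the narrower part of the ellipse, where they meet a feasible point. Failure comes from capture at a resonance, or from long cycles near a feasible point over which the two arcs slope in the same direction.

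The results for ellipses are asymptotic, and we have not computed $b_0$. They do not cover borderline parameters or lines tending to tangency. It remains open to find the exact thresholds for moderate eccentricity, and in particular the least aspect ratio at which some crossing line has a singular set of positive measure.

\end{document}
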